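\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{obs}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\nn}{\mathbf n}
\newcommand{\supp}{\operatorname{supp}}

\title{Sharp convergence exponents of a fully discrete scheme for monotone optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Philipp, Aragone and Parente proved that their scheme for infinite horizon problems with monotone controls and Lipschitz data has error $O((h+k/\sqrt h)^\gamma)$. Here $h$ is the time step, $k$ the mesh size and $\gamma$ the H\"older exponent of the value function. The best order given by this bound is $k^{2\gamma/3}$. We determine how far it can be improved.

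For a scalar state we prove the bound $O((h+k)^\gamma)$, with a logarithmic factor at the critical discount. It needs no semiconcavity, no regularity of the mesh and no relation between $h$ and $k$, and it is optimal.

In dimension two or more the exponent $2\gamma/3$ cannot be improved on any family of shape regular, quasi-uniform triangulations. On every such triangulation, for small $k\le h$, the original bound is attained up to logarithms by suitable $C^\infty$ data.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\RR^\nu$ be a bounded open set, an interval if $\nu=1$. We consider the system
\[
\dot y(t)=g(y(t),\alpha(t)),\qquad y(0)=x\in\Omega,
\]
whose trajectories are assumed not to leave $\Omega$. Write $\mathcal A(a)$ for the set of non-decreasing controls $\alpha:[0,\infty)\to[a,1]$. For a discount $\lambda>0$, the value function of the monotone control problem (see \cite{Ba}) is
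\[
u(x,a)=\inf_{\alpha\in\mathcal A(a)}\int_0^\infty f(y(t),\alpha(t))e^{-\lambda t}\,dt .
\]
The data satisfy
\begin{equation}\label{hyp}
\begin{aligned}
|g(x,a)-g(\bar x,\bar a)|&\le L_g(|x-\bar x|+|a-\bar a|),&\quad |g|&\le M_g,\\
|f(x,a)-f(\bar x,\bar a)|&\le L_f(|x-\bar x|+|a-\bar a|),&\quad |f|&\le M_f,
\end{aligned}
\end{equation}
with positive constants. To treat all discounts together we use the modulus
\[
\omega(\varepsilon)=\int_0^\infty e^{-\lambda t}\min\{1,\varepsilon e^{L_gt}\}\,dt .
\]
It is concave and non-decreasing, $\omega(0)=0$, and $\lambda\omega(\varepsilon)\ge\min\{1,\varepsilon\}$. Put $\gamma=\min\{1,\lambda/L_g\}$. As $\varepsilon\to0$, $\omega(\varepsilon)$ is of exact order $\varepsilon^\gamma$ if $\lambda\ne L_g$, and of exact order $\varepsilon\log(1/\varepsilon)$ if $\lambda=L_g$.

\subsection{The fully discrete problem}

Let $m=1/h$ be an integer with $\lambda h\le\frac12$. Set
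\[
\beta=1-\lambda h,\qquad I_h=\{0,h,\dots,1\},\qquad I_h(a)=I_h\cap[a,1].
\]
Let $\Omega_k\subset\Omega$ be a polyhedron, an interval if $\nu=1$, triangulated by simplices of diameter at most $k\le1$. As in \cite{PAP} we assume
\begin{equation}\label{inv}
x+tg(x,a)\in\Omega_k\qquad\text{for }x\in\Omega_k,\ a\in I_h,\ 0\le t\le h.
\end{equation}
The discrete solution $U=u_k^h$ of \cite{PAP} is the unique function on $\Omega_k\times I_h$ that is continuous in $x$, affine on each simplex, and satisfies at every node $x$
\begin{equation}\label{scheme}
U(x,a)=hf(x,a)+\beta\min_{b\in I_h(a)}U(x+hg(x,a),b).
\end{equation}
Clearly $|U|\le M_f/\lambda$. The error is
\[
\Err=\max_{\Omega_k\times I_h}|U-u|.
\]

We call the triangulation \emph{regular} if each simplex contains a ball of radius $\chi k$, where $\chi>0$ is fixed. This expresses the shape regularity and quasi-uniformity required in \cite{PAP}. We call it \emph{uniform} if, in addition, it is part of a triangulation of $\RR^\nu$ whose vertices form a lattice and which is invariant under the translations of that lattice.

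\subsection{Known estimates and new results}

Semi-Lagrangian schemes for unconstrained controls were analysed in \cite{CI,Fa,GT}. To our knowledge, the term $k/\sqrt h$ and examples attaining it on particular meshes go back to Gonz\'alez and Tidball \cite{GT}. For monotone controls, Philipp, Aragone and Parente \cite[Theorem 3.1]{PAP} proved
\begin{equation}\label{old}
\Err\le C\Big(h+\frac k{\sqrt h}\Big)^\gamma ,
\end{equation}
with any exponent below $1$ in place of $\gamma$ when $\lambda=L_g$. The choice $h\approx k^{2/3}$ gives the order $k^{2\gamma/3}$. They remark that examples attaining this order can be constructed, without giving one or specifying the dimension or the mesh.

Better orders are known under additional structure or in weaker norms; see \cite{AL,BC}. For unconstrained controls, a bound $C(h+k)$ in every dimension is stated in \cite{FN}, assuming a large discount and some regularity of the controls. That statement cannot hold for $\nu\ge2$ (Remark \ref{rFN}). For $\nu=1$ we prove it with no assumption on the regularity of the controls (Corollary \ref{classical}).

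We show that the sharpness of \eqref{old} is decided by the dimension. If $\nu=1$, then $\Err\le C\omega(h+k)$ (Theorem \ref{T1}), so no scalar example attains $k^{2\gamma/3}$ for every choice of $h$. If $\nu\ge2$, the exponent $2\gamma/3$ is optimal on \emph{every} family of regular triangulations, for every discount, even with smooth data (Theorem \ref{T2}). The classical sharpness examples for monotone schemes, such as \cite{Pe,Sa}, use a specially chosen or uniform mesh. On an arbitrary mesh one must exclude that the scheme concentrates on nodes where interpolation is almost exact. We do so by an inequality of Aleksandrov--Krylov type.

Section 2 recalls the Markov chain behind the scheme. Section 3 states the two theorems and proves that this chain must spread. Section 4 contains the proof of Theorem \ref{T1}. Section 5 constructs the examples that prove Theorem \ref{T2}, and Section 6 gives the conclusions.

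The letters $C,c$ denote positive constants independent of $h$, $k$ and the particular triangulation. The volume of a set $S$ is $|S|$.

\section{The associated Markov chain}

The material of this section is standard; see \cite{BCD,KD}.

\begin{lem}\label{stab}
If $d\ge0$ is locally bounded and $d(t)\le\varepsilon(1+t)+L_g\int_0^td$ for all $t$, then
\[
\int_0^\infty e^{-\lambda t}\min\{1,d(t)\}\,dt\le C\omega(\varepsilon).
\]
Consequently, each of the following operations changes the cost of a control by at most $C\omega(\varepsilon)$:
\begin{itemize}
\item moving the initial state by at most $\varepsilon$;
\item shifting the first argument of $f$ and $g$ by at most $\varepsilon$ at each time;
\item changing the control by at most $\varepsilon(1+t)$ in $L^1(0,t)$, for every $t$.
\end{itemize}
\end{lem}

\begin{proof}
Gronwall's lemma gives $d(t)\le(1+1/L_g)\varepsilon e^{L_gt}$, which proves the first assertion. For the second, let $d$ be the distance between the two trajectories and use \eqref{hyp}.
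\end{proof}

In particular $|u(x,a)-u(\bar x,a)|\le C\omega(|x-\bar x|)$.

Let $y$ lie in a simplex $S$ with vertices $y_0,\dots,y_\nu$, and let $\theta_0(y),\dots,\theta_\nu(y)$ be its barycentric coordinates. To \emph{round} $y$ is to replace it by $y_j$ with probability $\theta_j(y)$. The rounded point has mean $y$.

The chain started at $x\in\Omega_k$ is defined as follows: $X_0$ is the rounding of $x$, and $X_{n+1}$ is the rounding of $X_n+hg(X_n,a_n)$. Here $a_0=a$, and $a_{n+1}\in I_h(a_n)$ is a function of $X_0,\dots,X_n$. Equation \eqref{scheme} is the dynamic programming equation of
\begin{equation}\label{rep}
U(x,a)=\min_{(a_n)}\EE\sum_{n\ge0}h\beta^nf(X_n,a_n).
\end{equation}
The noise of the chain is measured by
\[
\sigma=\min\Big\{\frac k{\sqrt h},\sqrt k\Big\}.
\]
With $\tau=\min\{h,k\}$ we have $k\tau=h\sigma^2$. Also $\sigma\ge k$.

\begin{lem}\label{var}
On a regular triangulation, if $x$ is a node, the rounding of $x+hg(x,a)$ has variance at most $Ch\sigma^2$.
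\end{lem}

\begin{proof}
The variance $q(y)=\sum_j\theta_j(y)|y_j-y|^2$ is continuous on $\Omega_k$, is at most $k^2$, and vanishes at the nodes. Since $|\nabla\theta_j|\le C/k$, it is $Ck$-Lipschitz on each simplex. Following the segment in \eqref{inv}, we get $q(x+hg(x,a))\le Ckh$. Hence the variance is at most $Ck\tau$.
\end{proof}

For comparison with the lower bounds we record \eqref{old} in a slightly more precise form.

\begin{propo}\label{upper}
Under \eqref{hyp} and \eqref{inv}, on a regular triangulation, $\Err\le C\omega(h+\sigma)$.
\end{propo}

\begin{proof}
Given a policy $(a_n)$, let $y$ be the trajectory from $x$ with the random control $t\mapsto a_{\lfloor t/h\rfloor}$. We have
\[
X_n=x+h\sum_{j<n}g(X_j,a_j)+Z_n,
\]
where $Z_n$ is a martingale with $\EE|Z_n|^2\le C\sigma^2(1+nh)$. So Lemma \ref{stab} applies to $d(t)=\EE|X_{\lfloor t/h\rfloor}-y(t)|$ with $\varepsilon=C(h+\sigma)$. Also $\int_0^\infty|\beta^{\lfloor t/h\rfloor}-e^{-\lambda t}|\,dt\le Ch$. Thus the expected discrete and continuous costs differ by at most $C\omega(h+\sigma)$.

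An optimal policy in \eqref{rep} now bounds $u-U$. To bound $U-u$, take $\alpha\in\mathcal A(a)$ and put $a_0=a$ and $a_n=h\lfloor\alpha(nh)/h\rfloor$ for $n\ge1$. By monotonicity this step control is within $h(1+t)$ of $\alpha$ in $L^1(0,t)$, and Lemma \ref{stab} applies again.
\end{proof}

\section{Main results. The order of the fully discrete problem}

\begin{teo}\label{T1}
Let $\nu=1$ and assume \eqref{hyp} and \eqref{inv}. On every mesh, regular or not,
\[
\Err\le C\,\omega(h+k),
\]
where $C$ depends only on $\lambda,L_g,M_g,L_f,M_f$.
\end{teo}

\begin{teo}\label{T2}
Fix $\Omega$, a closed ball $B_0\subset\Omega$, and positive numbers $\lambda$, $L_g$, $M_g$, $L_f$, $M_f$, $\chi$. There are $c,\varepsilon_0>0$ and a family $\mathcal F$ of $C^\infty$ data $(f,g)$, satisfying \eqref{hyp} and bounded in every $C^j$ norm, with the following properties. Let $h,k\le\varepsilon_0$, and take any regular triangulation with $B_0\subset\Omega_k$. Then \eqref{inv} holds for all data in $\mathcal F$, and:
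\begin{enumerate}
\item[(i)] If $\nu=1$, some member of $\mathcal F$ has $\Err\ge c\,\omega(h+k)$.
\item[(ii)] If $\nu\ge2$, some member of $\mathcal F$ has
\begin{equation}\label{low}
\Err\ge c\,\omega\Big(h+\frac{\sigma}{\log(1/k)}\Big).
\end{equation}
On uniform triangulations the logarithm can be omitted.
\item[(iii)] If $\nu\ge2$, then for every sequence of such time steps and triangulations, one fixed member of $\mathcal F$ satisfies \eqref{low} for infinitely many terms.
\end{enumerate}
\end{teo}

\subsection{Preliminary results}

The next two lemmas are needed only for Theorem \ref{T2}. The first is a discrete form of Krylov's estimate for the occupation measure of a martingale \cite{Kr80}. Related discrete maximum principles appear in \cite{KT}, and they are applied to balanced random walks in \cite{DGR}. We need an affine invariant version for arbitrary simplices. We prove it directly, using the maximal correlation functional of optimal transport \cite{Br}.

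\begin{lem}\label{occ}
Let $Y_0,\dots,Y_m$ be random vectors in $\RR^\nu$ with finitely many values, all in a rectangular box $Q$. Put $p_n(y)=\PP(Y_n=y)$. Suppose that, given $Y_n=y$, one of the following holds:
\begin{itemize}
\item $Y_{n+1}=y$. We then set $D_n(y)=0$.
\item $Y_{n+1}$ is the rounding of $y$ in a simplex $S\ni y$, which may depend on $n$ and $y$. We then set $D_n(y)=|S|\,\theta_0(y)\cdots\theta_\nu(y)$.
\end{itemize}
Then, with $C$ depending only on $\nu$,
\[
\sum_{n<m}\sum_yp_n(y)^{1+1/\nu}D_n(y)^{1/\nu}\le C|Q|^{1/\nu}.
\]
\end{lem}

\begin{proof}
An affine map multiplies both sides by the same factor, so we may take $Q=[-\frac12,\frac12]^\nu$. Let $\Phi_n$ be the maximum of $\EE[\xi\cdot Y]$ over all pairs $(\xi,Y)$ with $\xi$ uniform on $Q$ and $Y$ distributed as $Y_n$. Then $0\le\Phi_n\le\nu/4$. It suffices to prove
\begin{equation}\label{incr}
\Phi_{n+1}-\Phi_n\ge c\sum_yp_n(y)\big(p_n(y)D_n(y)\big)^{1/\nu}.
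\end{equation}

Take an optimal pair $(\xi,Y)$ for $\Phi_n$. We construct a vector $Y'$ distributed as $Y_{n+1}$, working conditionally on $Y=y$. In the first case of the statement we put $Y'=y$.

In the second case, number the vertices so that $\theta_0$ is the largest weight. For $j=1,\dots,\nu$ let $e_j=y_j-y_0$, let $b_j$ be a conditional median of $\xi\cdot e_j$, and put
\[
s_j=\EE\big[\,|\xi\cdot e_j-b_j|\ \big|\ Y=y\big].
\]
By Markov's inequality, with conditional probability at least $\frac12$ we have $|\xi\cdot e_j-b_j|\le2\nu s_j$ for all $j$. These inequalities define a parallelepiped of volume $(4\nu)^\nu s_1\cdots s_\nu/(\nu!\,|S|)$. The conditional density of $\xi$ is at most $1/p_n(y)$. Hence $s_1\cdots s_\nu\ge c\,p_n(y)|S|$, and there is a $j\ge1$ with
\begin{equation}\label{goodj}
\theta_js_j\ge c\big(p_n(y)D_n(y)\big)^{1/\nu}.
\end{equation}

Let $\epsilon$ be the sign of $\xi\cdot e_j-b_j$. It has conditional mean zero. Given also $\xi$, let $Y'$ equal $y_j$ with probability $\theta_j+\epsilon\theta_j$, equal $y_0$ with probability $\theta_0-\epsilon\theta_j$, and equal any other vertex $y_i$ with probability $\theta_i$. These numbers are non-negative. Averaging over $\xi$ restores the weights $\theta_i$, so $Y'$ has the required law. Moreover $\EE[Y'\mid\xi,Y=y]=y+\epsilon\theta_je_j$, and therefore
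\[
\EE[\xi\cdot(Y'-y)\mid Y=y]=\theta_js_j .
\]
Since $\Phi_{n+1}\ge\EE[\xi\cdot Y']$, \eqref{goodj} gives \eqref{incr}.
\end{proof}

\subsubsection*{The chain with a constant velocity}

Let $\nu\ge2$ and take a regular triangulation with $B_0\subset\Omega_k$. We place the origin at the centre of $B_0$ and fix $0<v_0\le r\le1$ with $B(0,200r)\subset B_0$. These two numbers are specified in Section 5, independently of the discretization. Put $\Lambda=\log(1/k)$; on a uniform triangulation put instead $\Lambda=1$.

For $|x_0|\le r$ and $v_0/2\le|v|\le v_0$, let $X_n$ be the chain started at $x_0$ with $g\equiv v$. Then
\[
Y_n=X_n-x_0-nhv
\]
is a martingale of mean zero, with $|Y_0|\le k$ and increments of length at most $k$. Write $\hat v=v/|v|$, and let $y^\perp$ be the component of $y$ orthogonal to $v$. Define
\[
B_v=\{y:\ |y\cdot\hat v|<A\sigma,\ |y^\perp|<w\},\qquad w=c_1\sigma/\Lambda,
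\]
and let $N$ be the minimum of $m$ and the first $n$ with $Y_n\notin B_v$. For fixed $A,c_1$ and small $k$, the chain stays in $B(x_0,2r)$ up to and including time $N$.

\begin{lem}\label{spread}
There are constants $A\ge1\ge c_1>0$ such that, if $k$ is small and $h\le\sigma$, then
\[
\PP(|Y_N^\perp|\ge w)\ge\tfrac14
\]
for at least half of the parameters $(x_0,v)$, in the sense of Lebesgue measure.
\end{lem}

\begin{proof}
The condition $h\le\sigma$ implies $h\le k^{2/3}\le\sigma$. So once $c_1$ is fixed, $k\le w$ for small $k$. By Lemma \ref{var}, $\EE|Y_N|^2\le C\sigma^2$. We fix $A$ so that
\begin{equation}\label{long}
\PP(|Y_N\cdot\hat v|\ge A\sigma)\le\tfrac14 .
\end{equation}
The constants below do not depend on $c_1$. For $y$ in a simplex $S$ of the mesh put $D(y)=|S|\prod_j\theta_j(y)$. Let $\mathbf P$ and $\mathbf E$ refer to independent uniform choices of $x_0$ and $v$.

\emph{Step 1: averaging over the velocity.} Let $x$ be a node with $|x|\le3r$. There are at most $Ck^{-\nu}$ such nodes. The point $x+hv$ has density at most $Ch^{-\nu}$ and lies in $B(x,h)$. This ball meets at most $C(h/\tau)^\nu$ simplices. On its intersection with one such simplex $S$, each $\theta_j$ ranges over an interval of length at most $C\tau/k$. Any $\nu$ of the $\theta_j$ are coordinates on $S$, with volume element $\nu!\,|S|\,d\theta$. Hence, for $\delta>0$,
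\[
\mathbf P\Big(\min_j\theta_j(x+hv)<\frac{\delta\tau}k\Big)\le Ch^{-\nu}\Big(\frac h\tau\Big)^\nu k^\nu\,\delta\Big(\frac\tau k\Big)^\nu=C\delta .
\]

Let $\mathcal G$ be the event that $\min_j\theta_j(x+hv)\ge\delta\tau/k$ for all these nodes. With $\delta=k^{\nu+1}$ we get $\mathbf P(\mathcal G)\ge\frac34$. On a uniform triangulation the weights of $x+hv$ do not depend on the node $x$, and a small constant $\delta$ gives the same conclusion. In both cases $\log(1+C/\delta)\le C\Lambda$.

Now split each simplex according to which $\theta_j$ is largest. That weight is at least $1/(\nu+1)$, and we integrate in the other $\nu$. Over a subinterval of $[\delta\tau/k,1]$ of length at most $C\tau/k$, the integral of $d\theta/\theta$ is at most $\log(1+C/\delta)$. Therefore
\begin{equation}\label{avg}
\mathbf E\Big[\frac{1_{\mathcal G}}{D(x+hv)}\Big]\le C\tau^{-\nu}\Lambda^\nu .
\end{equation}

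\emph{Step 2: averaging over the initial point.} Let
\[
\Sigma=\sum_{n<m}\ \sum_{x\text{ node}}\frac{1_{B_v}(x-x_0-nhv)}{D(x+hv)} .
\]
Only nodes with $|x|\le3r$ contribute. For given $v$, $x$ and $n$, the indicator is non-zero with probability at most $C\sigma w^{\nu-1}$. By \eqref{avg} and $k\tau=\sigma^2/m$,
\[
\mathbf E[1_{\mathcal G}\Sigma]\le Cm\,\sigma w^{\nu-1}(k\tau)^{-\nu}\Lambda^\nu=Cm^{\nu+1}\sigma^{1-2\nu}w^{\nu-1}\Lambda^\nu .
\]
By Markov's inequality, at least half of the parameters satisfy
\begin{equation}\label{Sig}
\Sigma\le Cm^{\nu+1}\sigma^{1-2\nu}w^{\nu-1}\Lambda^\nu .
\end{equation}

\emph{Step 3: the chain leaves the cylinder sideways.} Fix such parameters and suppose that $\PP(|Y_N^\perp|\ge w)<\frac14$. By \eqref{long}, $\PP(Y_{n\wedge N}\in B_v)\ge\frac12$ for all $n\le m$.

The stopped process $Y_{n\wedge N}$ satisfies the hypotheses of Lemma \ref{occ}. Since $k\le w\le\sigma$, we can take $|Q|\le C\sigma w^{\nu-1}$. For $y\in B_v$ we have $D_n(y)=D(x+hv)$, where $x$ is the node $y+x_0+nhv$. H\"older's inequality gives
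\begin{align*}
\Big(\frac m2\Big)^{\nu+1}&\le\Big(\sum_{n<m}\sum_{y\in B_v}p_n(y)\Big)^{\nu+1}\\
&\le\Big(\sum_{n<m}\sum_{y}p_n(y)^{1+1/\nu}D_n(y)^{1/\nu}\Big)^\nu\,\Sigma\le C|Q|\,\Sigma .
\end{align*}
With \eqref{Sig} we obtain
\[
1\le C(w/\sigma)^{2\nu-2}\Lambda^\nu=Cc_1^{2\nu-2}\Lambda^{2-\nu}\le Cc_1^2 .
\]
This is false if $c_1$ is small enough.
\end{proof}

\section{Proof of Theorem \ref{T1}}

Extend $f$ and $g$ to $x\in\RR$ by their limits at the endpoints of $\Omega$. This preserves \eqref{hyp} and does not change $u$ in $\Omega$. Put
\[
\ell=2k+M_gh .
\]
Then $h+\ell\le C\omega(\ell)$, and $\omega(\ell)$ is comparable to $\omega(h+k)$.

On the line the chain never moves against its velocity. Precisely, let $x$ be a node and $v=g(x,a)$. The nodes $x_j$ with positive weight $\theta_j$ at $x+hv$ satisfy
\begin{equation}\label{oneway}
x_j=x+t_jv,\qquad t_j\ge0,\qquad|t_jv|\le\ell,\qquad\sum_j\theta_jt_j=h .
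\end{equation}
If $v=0$ we take the single node $x$ and $t_j=h$.

\begin{propo}\label{P1}
$U\ge u-C\omega(\ell)$ on $\Omega_k\times I_h$.
\end{propo}

\begin{proof}
We use Krylov's device of shaking the coefficients \cite{Kr00}. Let $u_\ell$ be the value function for the data $g(y+d,\alpha)$ and $f(y+d,\alpha)$, where $d(t)\in[-\ell,\ell]$ is an additional measurable control. It is non-decreasing in $a$, and $|u_\ell-u|\le C\omega(\ell)$ by Lemma \ref{stab}.

Fix a node $x$ and a level $a\in I_h$. Put $v=g(x,a)$ and
\[
H(s)=u_\ell(x+sv,a)-f(x,a)/\lambda .
\]
While $|y-x|\le\ell$, the choice $d=x-y$ freezes the velocity at $v$ and the running cost at $f(x,a)$. By dynamic programming, $e^{-\lambda s}H(s)$ is therefore non-decreasing while $|sv|\le\ell$. In this range $|H(s)-H(0)|\le C\omega(\ell)$, so
\[
H(t)-H(0)\ge\lambda\int_0^tH(s)\,ds\ge t\big(\lambda H(0)-C\omega(\ell)\big).
\]
Take $t=t_j$ and average using \eqref{oneway}. For every $b\ge a$ this gives
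\[
\sum_j\theta_ju_\ell(x_j,b)\ge(1+\lambda h)u_\ell(x,a)-hf(x,a)-Ch\omega(\ell).
\]
Let $\Delta$ be the maximum of $u_\ell-U$ over nodes and levels. Inserting the last inequality in \eqref{scheme}, we find
\[
U(x,a)\ge u_\ell(x,a)-\beta\Delta-Ch\omega(\ell).
\]
Hence $\Delta\le\beta\Delta+Ch\omega(\ell)$, that is, $\Delta\le C\omega(\ell)$. The modulus of continuity of $u$ extends the estimate from the nodes to $\Omega_k$.
\end{proof}

For the opposite inequality we modify the doubling of variables of Crandall and Lions \cite{CL}. The discrete variable is replaced by a probability measure carried by a short interval, and only its mean is penalized. The mean can be moved to the right by advancing the leftmost part of the measure, which keeps the support short. No variance term then appears.

\begin{propo}\label{P2}
$U\le u+C\omega(\ell)$ on $\Omega_k\times I_h$.
\end{propo}

\begin{proof}
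Let $\bar u$ be the value function of the continuous time problem with monotone controls taking values in $I_h$. By Lemma \ref{stab}, $|\bar u-u|\le C\omega(\ell)$, and $\bar u$ has modulus $C\omega$ in $x$. Let
\[
V(z,a)=\min_{b\in I_h(a)}U(z,b).
\]
This function is continuous in $z$ and non-decreasing in $a$. Moreover
\begin{equation}\label{UV}
V\le U,\qquad U(x,a)=hf(x,a)+\beta V(x+hg(x,a),a)\quad\text{at the nodes.}
\end{equation}
So it suffices to prove $V\le\bar u+C\omega(\ell)$.

A \emph{window} is a closed interval of length at most $\ell$ whose endpoints are nodes. Let $\mathcal M$ be the set of probability measures supported in some window. It is weakly compact. Write $\bar\mu$ for the mean of $\mu$. The function
\[
\Psi(\mu,y,a)=\int V(z,a)\,d\mu(z)-\bar u(y,a)-\frac{\omega(\ell)}{\ell^2}(\bar\mu-y)^2
\]
attains its maximum $\Delta$ on $\mathcal M\times\RR\times I_h$. Dirac masses show that
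\begin{equation}\label{VD}
V\le\bar u+\Delta .
\end{equation}
Among the maximizers choose $(\mu,y,a)$ with $a$ largest, and put
\[
p=2\omega(\ell)(\bar\mu-y)/\ell^2 .
\]
Let $\rho=|\bar\mu-y|/\ell$. Comparison with $(\mu,\bar\mu,a)$ gives $\omega(\ell)\rho^2\le C\omega(\rho\ell)\le C\omega(\ell)(1+\rho)$. Hence
\begin{equation}\label{pb}
|\bar\mu-y|\le C\ell,\qquad\ell|p|\le C\omega(\ell).
\end{equation}

\emph{Step 1: variation of $y$.} We claim that
\begin{equation}\label{super}
f(y,a)+p\,g(y,a)\le\lambda\bar u(y,a).
\end{equation}
For each level $b>a$ we have $\bar u(y,b)>\bar u(y,a)$, since otherwise $(\mu,y,b)$ would also be a maximizer. A control that leaves the level $a$ by time $t$ costs at least $\min_{b>a}\bar u(y,b)-o(1)$ as $t\to0$. So, for small $t$, the trajectory $y(\cdot)$ from $y$ with constant control $a$ satisfies
\[
\bar u(y,a)=\int_0^te^{-\lambda s}f(y(s),a)\,ds+e^{-\lambda t}\bar u(y(t),a).
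\]
This is also true if $a=1$. Maximality in $y$ gives $\bar u(y(t),a)\ge\bar u(y,a)+p(y(t)-y)-O(t^2)$. Letting $t\to0$ proves \eqref{super}.

\emph{Step 2: variation of $\mu$.} Put $\psi(z)=V(z,a)-pz$. If a window $J$ contains $\supp\mu$ and $z'\in J$, then $(1-t)\mu+t\delta_{z'}\in\mathcal M$ for $0\le t\le1$. Differentiating $\Psi$ at $t=0$ gives $\psi(z')\le\int\psi\,d\mu$. As $\psi$ is continuous, it equals $\int\psi\,d\mu$ on $\supp\mu$. Thus, for $z\in\supp\mu$ and $z'$ in any window containing $\supp\mu$,
\begin{equation}\label{touch}
V(z',a)\le V(z,a)+p(z'-z).
\end{equation}
By \eqref{pb}, every $z\in\supp\mu$ also satisfies
\begin{equation}\label{height}
V(z,a)=\int V(\cdot,a)\,d\mu+p(z-\bar\mu)\ge\Delta+\bar u(y,a)-C\omega(\ell).
\end{equation}

\emph{Step 3: use of the scheme.} We show that
\begin{equation}\label{sub}
\lambda\big(\Delta+\bar u(y,a)\big)\le f(y,a)+p\,g(y,a)+C\omega(\ell).
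\end{equation}
Fix a window $J_0\supset\supp\mu$. Its points are within $C\ell$ of $y$. There are three cases.

\begin{itemize}
\item $g(\cdot,a)>0$ on $J_0$. Let $z=\min\supp\mu$. Let $x^-\le z\le x^+$ be the nearest nodes, which coincide if $z$ is a node, and let $\theta^\pm$ be the weights of $z$. Both nodes lie in $J_0$. The points $z^\pm=x^\pm+hg(x^\pm,a)$ therefore lie in $\Omega_k\cap[x^-,x^-+k+M_gh]$.

The first node $x'\ge\max\{z^-,z^+\}$ satisfies $x'\le x^-+\ell$. Hence $[x^-,\max\{x',\max J_0\}]$ is a window. It contains $\supp\mu$ and both points $z^\pm$. From \eqref{UV} and \eqref{touch},
\begin{align*}
V(z,a)&\le\sum_\pm\theta^\pm\big[hf(x^\pm,a)+\beta V(z^\pm,a)\big]\\
&\le\beta V(z,a)+h\sum_\pm\theta^\pm\big[f(x^\pm,a)+\beta p\,g(x^\pm,a)\big].
\end{align*}
By \eqref{hyp} and \eqref{pb}, $\lambda V(z,a)\le f(y,a)+p\,g(y,a)+C\omega(\ell)$. Now \eqref{height} gives \eqref{sub}.

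\item $g(\cdot,a)<0$ on $J_0$. The argument is symmetric, with $z=\max\supp\mu$.

\item $g(x^*,a)=0$ for some $x^*\in J_0$. Then $|p\,g(y,a)|\le C\omega(\ell)$. Start the chain at a point $z\in\supp\mu$, with constant control $a$. By \eqref{oneway},
\[
\EE|X_{n+1}-X_n|=h\,\EE|g(X_n,a)|\le L_gh\,\EE|X_n-x^*| .
\]
Since $X_0\in J_0$, it follows that $\EE|X_n-y|\le C\ell$ for $n\le m$. Iterating \eqref{UV}, we get
\[
V(z,a)\le\EE\Big[\sum_{n<m}h\beta^nf(X_n,a)+\beta^mV\big(X_{m-1}+hg(X_{m-1},a),a\big)\Big].
\]
By \eqref{VD} and the concavity of $\omega$, the right side is at most
\[
\frac{1-\beta^m}\lambda f(y,a)+\beta^m\big(\Delta+\bar u(y,a)\big)+C\omega(\ell).
\]
Since $1-\beta^m\ge1-e^{-\lambda}$, \eqref{height} again gives \eqref{sub}.
\end{itemize}

Together, \eqref{super} and \eqref{sub} give $\Delta\le C\omega(\ell)$, and \eqref{VD} finishes the proof.
\end{proof}

Propositions \ref{P1} and \ref{P2} prove Theorem \ref{T1}. The argument also covers the classical scheme.

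\begin{cor}\label{classical}
Let $\nu=1$, and allow all measurable controls with values in a compact metric space $K$. Let $f,g$ be continuous, bounded, and Lipschitz in $x$ uniformly in $a$, and assume \eqref{inv} for $a\in K$. Let $U$ be the piecewise affine function with
\[
U(x)=\min_{a\in K}\{hf(x,a)+\beta U(x+hg(x,a))\}
\]
at the nodes. Then the value function $u$ satisfies $|U-u|\le C\omega(h+k)$ on $\Omega_k$.
\end{cor}

\begin{proof}
In Proposition \ref{P1}, drop the second argument of $u_\ell$ and $U$, and take for $a$ a minimizing control at the node. In Proposition \ref{P2}, take $V=U$ and $\bar u=u$, and maximize over $(\mu,y)$ only. Since $u$ is a viscosity supersolution of the Bellman equation \cite[Chapter III]{BCD}, some $a\in K$ satisfies \eqref{super}. For this $a$ the equality in \eqref{UV} holds as an inequality $\le$, which is all that Step 3 uses.
\end{proof}

\section{Examples. Proof of Theorem \ref{T2}}

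The origin is again the centre of $B_0$. Fix $r\le1$ with $B(0,200r)\subset B_0$ and $100rL_g\le M_g$. Choose a smooth non-increasing function $\zeta$ with $\zeta=1$ on $[0,10r]$, $\zeta=0$ on $[100r,\infty)$ and $|t\zeta'(t)|\le1$. The map
\[
R(x)=\zeta(|x|)\,x
\]
is $1$-Lipschitz, because its Jacobian is symmetric with eigenvalues among $\zeta$ and $\zeta+|x|\zeta'$.

The family $\mathcal F$ consists of the examples below, for all values of their parameters. The constant $\kappa>0$ is fixed so small that the costs satisfy \eqref{hyp}. All the fields vanish outside $B(0,105r)$. Hence trajectories stay in $\Omega$, and \eqref{inv} holds for small $h$.

\subsubsection*{Example 1: the time step}

Let $\nn$ be a fixed unit vector and $z=x\cdot\nn$. Put
\[
g(x,a)=L_g\big[R(x+r(1-a)\nn)\cdot\nn\big]\,\nn,\qquad f(x,a)=\kappa z .
\]
We claim that
\begin{equation}\label{ex1}
\Err\ge c\,\omega(h)\qquad\text{if }k\le L_grh/4 .
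\end{equation}
Start from a point with $|x|\le r$ and $z\ge0$. For every control, $z$ is non-decreasing, and $\dot z\ge L_gz$ while $z\le r$. So $u(x,b)\ge c\,\omega(z)$ for all $b$. On the other hand, the control $\alpha\equiv1$ shows that $u(x,0)\le0$ if $z\le0$.

A simplex containing the origin has a vertex $x$ with $-k\le z\le0$. For small $h$, the point $x+hg(x,0)$ has norm at most $r$ and $z$-coordinate at least $L_grh/2$. By \eqref{scheme},
\[
\Err\ge U(x,0)\ge-\kappa hk+\beta\big(c\,\omega(h)-\Err\big),
\]
and \eqref{ex1} follows.

\subsubsection*{Example 2: the mesh size for $\nu=1$}

For $|x_0|\le r$ put
\[
g(x,a)=L_gR(x-x_0),\qquad f(x,a)=\kappa a(x-x_0).
\]
Then $u(x,0)=0$ for $x\ge x_0$, while $u(x_0-d,0)\le-c\,\omega(d)$ for $0<d\le r$. Choose $x_0$ and $d$ so that $[x_0-d,x_0+d]$ is a cell containing the origin. Then $d\ge\chi k$. The second difference of $U(\cdot,0)$ at $x_0-d$, $x_0$, $x_0+d$ vanishes, so $4\Err\ge c\,\omega(k)$. Together with \eqref{ex1}, this proves (i).

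\subsubsection*{Example 3: the transversal noise for $\nu\ge2$}

Here a straight flight is followed by a transversal expansion at the rate $L_g$. Choose smooth functions on $\RR$ as follows:
\begin{itemize}
\item $\varphi_1$ is non-increasing, equal to $1$ for $s\le-r$ and to $0$ for $s\ge0$;
\item $\varphi_2$ is non-decreasing, equal to $0$ for $s\le-2r$ and to $\pi/2$ for $s\ge-r$;
\item $\eta$ is odd, $0\le\eta'\le1$, $|\eta|\le2z_0$, and $\eta(z)=z$ for $|z|\le z_0$.
\end{itemize}
We fix $z_0,v_0\in(0,r]$ so small that
\[
2z_0\max|\varphi_2'|\le1,\qquad v_0\max|\varphi_1'|\le L_g,\qquad v_0+2L_gz_0\le M_g .
\]
Let $(x_0,v)$ be as in Section 3, let $\nn$ be a unit vector orthogonal to $v$, and put $x^*=x_0+4r\hat v$. Define
\begin{gather*}
G(y)=\varphi_1(y\cdot\hat v)\,v+L_g\sin\big(\varphi_2(y\cdot\hat v)\big)\,\eta(y\cdot\nn)\,\nn,\\
g(x,a)=G(R(x-x^*)),\qquad f(x,a)=\kappa\,a\,(x-x_0)\cdot\nn .
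\end{gather*}

Where $y\cdot\hat v\le-r$, the Jacobian of $G$ has norm
\[
L_g\big((\varphi_2'\eta)^2\cos^2\varphi_2+(\eta')^2\sin^2\varphi_2\big)^{1/2}\le L_g .
\]
Where $y\cdot\hat v\ge-r$, it has norm $\max\{|v||\varphi_1'|,L_g\eta'\}\le L_g$. So $g$ satisfies \eqref{hyp}. It vanishes outside $B(x^*,100r)$, because $G(0)=0$, and it equals $v$ on $B(x_0,2r)$.

\emph{The value function.} Put $s=(x-x^*)\cdot\hat v$ and $z=(x-x_0)\cdot\nn$. Along trajectories $z$ keeps its sign and $|z|$ is non-decreasing, and the hyperplane $z=0$ is invariant. Hence
\begin{equation}\label{u1}
u(x_0,0)=0,\qquad u(\cdot,0)\le0,
\end{equation}
where the inequality comes from $\alpha\equiv0$.

A trajectory starting in $B(x_0,2r)$ stays in $B(x^*,10r)$ as long as $|z|\le z_0$. During this period $s$ increases with speed $|v|$ until it reaches $-r$, which takes a time at most $t_1=10r/v_0$. Afterwards $s$ stays in $[-r,0]$ and $\dot z=L_gz$. Thus
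\[
|z(t)|\ge\min\{z_0,\,|z(0)|e^{L_g(t-t_1)}\}\qquad\text{for all }t\ge0 .
\]
The control $\alpha\equiv1$ now gives
\begin{equation}\label{u2}
u(x,0)\le-c\,\omega(|z|)\qquad\text{for }x\in B(x_0,2r)\text{ with }z<0 .
\end{equation}

\emph{The discrete solution.} Suppose $h\le\sigma$, and take $(x_0,v)$ given by Lemma \ref{spread}. Fix an orthonormal basis $\nn_2,\dots,\nn_\nu$ of $v^\perp$. One of the vectors $\nn=\pm\nn_j$ satisfies
\[
\PP\big(Y_N\cdot\nn\le-w/\sqrt\nu\big)\ge\frac1{8\nu},
\]
and we use this $\nn$ in the data. Note that $Y_N\cdot\nn$ is the $z$-coordinate of $X_N$.

As $f(\cdot,0)=0$, the choice $b=0$ in \eqref{scheme} gives $U(x,0)\le\beta U(x+hv,0)$ at the nodes of $B(x_0,2r)$. So $\beta^nU(X_n,0)$ is a submartingale up to time $N$. Using \eqref{u1}, \eqref{u2} and $\beta^N\ge\beta^m\ge4^{-\lambda}$, we find
\[
-\Err\le U(x_0,0)\le\EE[\beta^NU(X_N,0)]\le\EE[\beta^Nu(X_N,0)]+\Err\le-c\,\omega(w)+\Err .
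\]
Therefore
\begin{equation}\label{ex3}
\Err\ge c\,\omega(\sigma/\Lambda)\qquad\text{if }h\le\sigma .
\end{equation}

\subsubsection*{Proof of (ii) and (iii)}

If $h<\sigma/\Lambda$, then (ii) follows from \eqref{ex3}. If $h\ge\sigma/\Lambda$, then $h\ge(k/\Lambda)^{2/3}$ for small $k$. In that case $k\le L_grh/4$, and (ii) follows from \eqref{ex1}.

Now take a sequence of discretizations. If $h\ge\sigma/\Lambda$ infinitely often, Example 1 serves, since it does not depend on the discretization. Otherwise Lemma \ref{spread} gives infinitely many sets of parameters, each of relative measure at least $\frac12$. Some pair $(x_0,v)$ belongs to infinitely many of them. For this pair, one of the finitely many vectors $\pm\nn_j$ is selected infinitely often. This proves (iii) and completes the proof of Theorem \ref{T2}. \qed

\begin{obs}\label{rFN}
In Example 3, replace the cost by the Lipschitz function $\kappa\min\{z,0\}$. Then \eqref{u1}, \eqref{u2} and the submartingale inequality remain true, and so does \eqref{ex3}. The data no longer depend on the control. For $\lambda>L_g$, a uniform mesh and $h=k$, the error is at least $c\sqrt k$. So the bound $C(h+k)$ given for such data by \cite[Theorem 4]{FN} fails for $\nu\ge2$. The proof of \cite[Theorem 3]{FN} treats the composition of a finite element function with the Euler map as a finite element function, which is not true in general.
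\end{obs}

\subsection{Consequences for the discretization parameters}

Consider regular triangulations and the worst case over the data, for small $h$ and $k$.
\begin{itemize}
\item If $\nu=1$, the error is of exact order $\omega(h+k)$. The choice $h\approx k$ gives the best order, $\omega(k)$, whereas $h\approx k^{2/3}$ gives only $\omega(k^{2/3})$.
\item If $\nu\ge2$, the choice $h\approx k^{2/3}$ gives $\Err\le C\omega(k^{2/3})$. Since $h+\sigma/\Lambda\ge(k/\Lambda)^{2/3}$, every time step and every regular triangulation leave a worst-case error of at least
\[
c\,\omega\big((k/\log(1/k))^{2/3}\big).
\]
\item If $\nu\ge2$ and the triangulation is uniform, the error is of exact order $\omega(h+\sigma)$, by Proposition \ref{upper} and Theorem \ref{T2}.
\end{itemize}

\subsection{The finite horizon problem on the line}

The proof of \eqref{old} in \cite{PAP} passes through the problem with a finite horizon $T$ and zero final cost. Its value $u_T(nh,\cdot,\cdot)$ is approximated by applying the operator in \eqref{scheme} $T/h-n$ times to the zero function. The analogue of Theorem \ref{T1} is false for this approximation.

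\begin{propo}
Let $\nu=1$ and $T=3$, let $k$ be small and $h\le\sigma$. On every regular mesh with $B_0\subset\Omega_k$ there are smooth data, satisfying \eqref{hyp} and \eqref{inv}, whose finite horizon error, maximized over $n$, $x$ and $a$, is at least $c\,\sigma/\log(1/k)$.
\end{propo}

\begin{proof}
Repeat the proof of Lemma \ref{spread} with $v\in[v_0/2,v_0]$ and $B_v=(-w,w)$. The volume $\sigma w^{\nu-1}$ is replaced by $w$, and the final inequality becomes $1\le C(w/\sigma)^2\Lambda$, again false for small $c_1$. We obtain $(x_0,v)$ with $\PP(|Y_N|\ge w)\ge\frac14$. Since $\EE Y_N=0$, it follows that $\EE\min\{Y_N,0\}\le-w/8$.

Take a smooth $F$ with $F=0$ on $(-\infty,2]$, $F\le0$ on $[2,3]$ and $F(s)=s-3$ near $3$. Put
\[
g(x,a)=v\,\zeta(|x|),\qquad f(x,a)=\kappa\,a\,e^{\lambda s}F'(s),\qquad s=(x-x_0)/v,
\]
with $\kappa$ small. Starting from $x_0$ at time $0$, a control costs
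\[
\kappa\int_0^3\alpha F'\,dt=-\kappa\int_0^3F\,d\alpha\ge0 .
\]
So $u_T(0,x_0,0)=0$. For $t\le1$ and small $|y|$, the controls $\alpha\equiv0$ and $\alpha\equiv1$ give
\[
u_T(t,x_0+tv+y,0)\le c\min\{y,0\}.
\]
The submartingale argument of Example 3 then bounds the error from below by $cw$.
\end{proof}

\section{Conclusions}

On regular triangulations, with the best time step, the worst-case convergence exponent of scheme \eqref{scheme} in $k$ is $\gamma$ for a scalar state and $2\gamma/3$ in every higher dimension. Smoothness of the data changes neither exponent. The improvement on the line is specific to the infinite horizon problem.

In Theorem \ref{T2} the data are chosen after the mesh or the sequence of meshes, so meshes fitted to a given problem are not covered. We also leave open whether the logarithm in \eqref{low} can be removed on all regular triangulations.

\end{document}
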